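# The Lions-Mercier Scheme with Vanishing Steps Is Governed by the Lossless Part of the Variational Sum

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $A$ and $B$ be maximal monotone operators on a Hilbert space, and suppose that the closures of their domains have a nonempty intersection $D$. Eckstein's splitting operator $S_{\lambda,A,B}$ is maximal monotone even if $A+B$ is not, so one may ask what sum of $A$ and $B$ it represents. We answer this question in the limit $\lambda\to0$. Let $A\oplus B$ be the part of the Attouch-Baillon-Théra variational sum on which Yosida regularization dissipates no energy in the limit. Over $D$, the lower limit of $\lambda^{-1}S_{\lambda,A,B}$ is exactly the part of $A\oplus B$ with values in the closed cone generated by $\operatorname{dom}B-\operatorname{dom}A$. We deduce that the Douglas-Rachford and Peaceman-Rachford time-stepping schemes converge from every point of $D$, locally uniformly in time and to limits in $D$, if and only if $A\oplus B$ is maximal and its domain is dense in $D$. For closed convex $f$ and $g$, the schemes follow the gradient flow of $f+g$ from any point in the closure of its domain, with no qualification condition. For two nonnegative self-adjoint operators with densely defined form sum, products of Cayley transforms converge strongly to the unitary group of that sum. An example shows that maximality of the variational sum is not enough.

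## 1. *Introduction*

Eckstein [5] (see also [6]) showed that the splitting method of Lions and Mercier [16] is the proximal point algorithm for an operator $S_{\lambda,A,B}$, and observed that this operator is maximal monotone even when $A+B$ is not. In that case $S_{\lambda,A,B}$ must contain information that $A+B$ lacks. The purpose of this report is to identify that information by letting $\lambda$ tend to zero.

The question is tied to the use of splitting to solve $-\dot x\in(A+B)x$. Lions and Mercier proved that their schemes converge under a maximality hypothesis on $A+B$; later work such as [11] gives orders of convergence under further assumptions. For other schemes, more is known. Kato and Masuda [14] treat products of resolvents or semigroups of two subdifferentials with no qualification condition, and Lapidus [15] treats products of imaginary resolvents for form sums. Neither result covers the reflected resolvents from which the Lions-Mercier method is built. Attouch, Baillon and Théra [1] introduced a general substitute for $A+B$, the *variational sum*, and it is natural to guess that this is the operator we seek.

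The guess is not quite correct: the splitting operator recovers only a "lossless" part $A\oplus B$ of the variational sum. We establish this in Proposition 2, assuming only that the closures of the two domains meet. Propositions 3 and 4 then turn the sufficient condition of Lions and Mercier into a necessary and sufficient one, for convergence on the intersection of those closures. These results appear to be new. Sections 6 and 7 apply them to convex functions, to the alternating direction method, and to Schrödinger operators. Section 8 gives a pair of linear operators whose variational sum is maximal, and for which the product of resolvents converges while the Lions-Mercier schemes do not.

## 2. *Foundations*

Throughout, $\mathcal H$ is a real Hilbert space, operators are identified with their graphs, and $\to$ denotes convergence in norm. For $C$ maximal monotone, we write $J_{\lambda,C}=(I+\lambda C)^{-1}$, and $C^\circ x$ for the element of least norm in $Cx$. The following facts are in Brézis [2].

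**(B1)** The set $\overline{\operatorname{dom}}\,C$ is convex, and $J_{\lambda,C}x\to x$ as $\lambda\to0$ for each $x$ in it. If $x\in\overline{\operatorname{dom}}\,C$ and $\langle C^\circ p-y,p-x\rangle\ge0$ for all $p\in\operatorname{dom}C$, then $y\in Cx$.

**(B2)** $C$ generates a semigroup $e^{-tC}$ of nonexpansive maps on $\overline{\operatorname{dom}}\,C$. For $p\in\operatorname{dom}C$, the curve $x(t)=e^{-tC}p$ is the unique Lipschitz solution of $-\dot x\in Cx$, $x(0)=p$. It stays in $\operatorname{dom}C$ and has right derivative $-C^\circ x(t)$. Every strongly continuous semigroup of nonexpansive self-maps of a nonempty closed convex set is generated by a maximal monotone operator whose domain is dense in that set.

Given maximal monotone operators $C^\lambda$, their *lower limit* $\liminf C^\lambda$ is the set of limits, as $\lambda\to0$, of families $(x_\lambda,y_\lambda)\in C^\lambda$. It is monotone, and it contains $(x,y)$ if and only if $J_{1,C^\lambda}(x+y)\to x$. If the lower limit is a maximal monotone operator $C$, we write $C^\lambda\to C$. Two more facts from [2] are:

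**(B3)** If $C^\lambda\to C$ and $\overline{\operatorname{dom}}\,C^\lambda\ni x_\lambda\to x\in\overline{\operatorname{dom}}\,C$, then $e^{-tC^\lambda}x_\lambda\to e^{-tC}x$ locally uniformly in $t\ge0$.

**(B4)** If $F:\mathcal H\to\mathcal H$ is nonexpansive, then $\|F^kx-e^{-k(I-F)}x\|\le\sqrt k\,\|x-Fx\|$.

They combine to give a form of the Brézis-Pazy theorem [3].

**Lemma 1.** Fix $\rho>0$ and put $\tau=\rho\lambda$. Let $F_\lambda:\mathcal H\to\mathcal H$ be nonexpansive, with $\tau^{-1}(I-F_\lambda)\to C$. If $w_\lambda\to x\in\overline{\operatorname{dom}}\,C$, then $F_\lambda^{\lfloor t/\tau\rfloor}w_\lambda\to e^{-tC}x$ locally uniformly in $t\geq 0$.

*Proof.* By nonexpansiveness and density, it suffices to treat $x\in\operatorname{dom}C$ and one family $w_\lambda\to x$. Choose it so that $\|w_\lambda-F_\lambda w_\lambda\|=O(\tau)$. For $k\le t/\tau$, the bound in (B4) is then $O(\sqrt{t\tau})$. Now apply (B3). ■

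Now fix maximal monotone operators $A$ and $B$. **We assume throughout that**
$$D=\overline{\operatorname{dom}}\,A\cap\overline{\operatorname{dom}}\,B\neq\varnothing .$$
The splitting operator is
$$S_{\lambda,A,B}=\{(v+\lambda b,\,u-v)\mid (u,b)\in B,\ (v,a)\in A,\ v+\lambda a=u-\lambda b\}.$$
By [5], it is maximal monotone, and its resolvent is the Lions-Mercier map
$$G_\lambda=(I+S_{\lambda,A,B})^{-1}=J_{\lambda,A}(2J_{\lambda,B}-I)+I-J_{\lambda,B}.$$
We work with the rescaled operator
$$T_\lambda=\lambda^{-1}S_{\lambda,A,B}=\{(v+\lambda b,\,a+b)\mid (u,b)\in B,\ (v,a)\in A,\ u-v=\lambda(a+b)\}.\tag{1}$$
If $(x,y)\in T_\lambda$ is written in this form, then
$$x+\lambda y=u+\lambda b,\qquad u=J_{\lambda,B}(x+\lambda y),\qquad G_\lambda(x+\lambda y)=x.\tag{2}$$

Let $Q$ be the closed convex cone generated by $\operatorname{dom}B-\operatorname{dom}A$. Its polar is
$$K=\{n\mid\langle n,u-v\rangle\le0\quad\forall\,u\in\operatorname{dom}B,\ v\in\operatorname{dom}A\}.$$
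Each $y$ has the orthogonal decomposition $y=P_Ky+P_Qy$, where $P$ denotes projection. If either operator is densely defined, then $K=\{0\}$.

**Lemma 2.**

(a) $\operatorname{im}T_\lambda\subseteq Q$, and $K$ is orthogonal to $D-D$.

(b) If $C$ is maximal monotone and $\operatorname{dom}C\subseteq D$, then $Cp$ is invariant under translation by $\pm K$, and $C^\circ p\perp K$, for each $p\in\operatorname{dom}C$.

(c) Let $u,v,a,b$ be as in (1) along a sequence $\lambda\to0$. Suppose $a+b$ is bounded, and $v\rightharpoonup\bar v$, $\lambda b\rightharpoonup\bar n$ weakly. Then $\bar v\in D$ and $\bar n\in K$.

*Proof.* Part (a) follows from the definitions. By (a), adding an element of $\pm K$ to a value of $C$ preserves monotonicity, so (b) follows from maximality.

In (c), $u-v\to0$, so $\bar v$ lies in both of the closed convex sets defining $D$. For fixed $(p,b_0)\in B$ and $(q,a_0)\in A$,
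$$\langle\lambda b-\lambda b_0,u-p\rangle+\langle\lambda a-\lambda a_0,v-q\rangle\ge0 .$$
Since $\lambda a+\lambda b\to0$, the left side tends to $\langle\bar n,q-p\rangle$. Hence $\bar n\in K$. ■

## 3. *The Lossless Sum*

Let $A_\alpha=\alpha^{-1}(I-J_{\alpha,A})$ be the Yosida approximation, with $A_0=A$. For $\alpha,\beta\ge0$ not both zero, $A_\alpha+B_\beta$ is maximal monotone, since one term is Lipschitz with full domain. The variational sum of [1] is
$$A+_vB=\liminf_{(\alpha,\beta)\to(0,0)}(A_\alpha+B_\beta).$$
Each $z\in\mathcal H$ has a unique decomposition
$$z=x_{\alpha\beta}+a+b,\qquad (v,a)\in A,\quad(u,b)\in B,\qquad v=x_{\alpha\beta}-\alpha a,\quad u=x_{\alpha\beta}-\beta b,\tag{3}$$
where $x_{\alpha\beta}=J_{1,A_\alpha+B_\beta}z$. Define the *loss* $\ell_{\alpha\beta}(z)=\alpha\|a\|^2+\beta\|b\|^2$. Then
$$\langle a+b,x_{\alpha\beta}\rangle=\langle a,v\rangle+\langle b,u\rangle+\ell_{\alpha\beta}(z),\tag{4}$$
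so the loss is the dissipation due to the regularization itself. The *lossless sum* is
$$A\oplus B=\{(x,y)\mid x_{\alpha\beta}\to x\ \text{ and }\ \ell_{\alpha\beta}(z)\to0,\ \text{ where } z=x+y\}.$$

We will need a description that does not mention resolvents. A *witness* for $(x,y)$ is a family $(v_\lambda,a_\lambda)\in A$, $(u_\lambda,b_\lambda)\in B$, defined for all small $\lambda>0$, such that
$$u_\lambda\to x,\qquad a_\lambda+b_\lambda\to y,\qquad\lambda b_\lambda\to0,\qquad\lambda^{-1}(u_\lambda-v_\lambda)\to0.\tag{5}$$
Then also $v_\lambda\to x$ and $\lambda a_\lambda\to0$. Conditions of a similar kind occur in Thibault's sequential subdifferential calculus [19].

Let $A^{[\varepsilon]}$ be the set of $(v,a)$ with $\langle a-a',v-v'\rangle\ge-\varepsilon$ for all $(v',a')\in A$. An *approximate witness* is a family satisfying (5) whose pairs lie in $A^{[\varepsilon_\lambda]}$ and $B^{[\varepsilon_\lambda]}$, for some $\varepsilon_\lambda\to0$.

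**Proposition 1.** The following are equivalent:

(a) $(x,y)\in A\oplus B$.

(b) $(x,y)$ has a witness.

(c) $(x,y)$ has an approximate witness.

(d) Some family $(v_\lambda,a_\lambda)\in A$, $(u_\lambda,b_\lambda)\in B$ satisfies the first three conditions of (5) and has $\lambda^{-1}(u_\lambda-v_\lambda)$ bounded.

*Proof.* If (a) holds, use (3) with $\alpha=\beta=\lambda^2$. Then $\lambda a\to0$, $\lambda b\to0$, and $\lambda^{-1}(u-v)=\lambda(a-b)$, which gives (b). Clearly (b) implies (c) and (d).

Assume (d). Put $\delta=\sup_{\mu\le\lambda}\mu\|b_\mu\|$ and $s=\lambda+\sqrt\delta$, both of which tend to zero with $\lambda$. Assign to $\lambda$ the member of the family with index $\mu=s\lambda$. Then $\lambda\|b_\mu\|\le\delta/s\le\sqrt\delta$ and $\lambda^{-1}\|u_\mu-v_\mu\|=O(s)$. This proves (b).

Finally, assume (c). Take (3) with $z=x+y$, and let $(v',a')$, $(u',b')$ be the approximate witness at $\lambda=\sqrt{\alpha+\beta}$. Write $e=x_{\alpha\beta}-x$, $\ell=\ell_{\alpha\beta}(z)$ and $N^2=\|e\|^2+\ell$. Then $a+b=y-e$, and
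$$\begin{aligned}-2\varepsilon_\lambda&\le\langle a-a',v-v'\rangle+\langle b-b',u-u'\rangle\\&=\langle a+b-a'-b',x_{\alpha\beta}-v'\rangle-\ell+\alpha\langle a',a\rangle+\beta\langle b',b\rangle-\langle b-b',u'-v'\rangle .\end{aligned}$$
The first term in the last line is $-\|e\|^2+o(1)(1+N)$. The third and fourth are $o(1)N$, because $\lambda a'\to0$ and $\lambda b'\to0$. For $\alpha\le1$,
$$\lambda\|b\|\le\sqrt\alpha\,(\|a\|+\|y\|+\|e\|)+\sqrt\beta\,\|b\|\le3N+\|y\|,$$
so the last term is $o(1)(1+N)$ by (5). Therefore $N^2\le o(1)(1+N)$. Thus $N\to0$, which is (a). ■

**Corollary 1.** $A\oplus B=B\oplus A$ is a closed monotone operator with domain in $D$, and
$$A+B\subseteq A\oplus B\subseteq A+_vB .$$
Furthermore:

(a) If $(x,y)\in A\oplus B$ and $k\in K$, then $(x,y+k)\in A\oplus B$.

(b) If for each $\varepsilon>0$ there are $a\in A^{[\varepsilon]}x$ and $b\in B^{[\varepsilon]}x$ with $\|a+b-y\|\le\varepsilon$, then $(x,y)\in A\oplus B$.

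*Proof.* Consider the infimum of $\|u-x\|+\|a+b-y\|+\lambda\|b\|+\lambda^{-1}\|u-v\|$ over $(v,a)\in A$, $(u,b)\in B$. It is Lipschitz in $(x,y)$, uniformly in $\lambda$, and tends to zero exactly on $A\oplus B$. This proves closedness. The other opening claims follow from the definition and Proposition 1(b).

For (a), note that $\langle k,x-p\rangle\ge0$ for $p\in\operatorname{dom}B$. Replacing $b_\lambda$ by $b_\lambda+k$ in a witness therefore gives an approximate witness, with $\varepsilon_\lambda=\|k\|\,\|u_\lambda-x\|$. For (b), take $u_\lambda=v_\lambda=x$, and let $\varepsilon$ tend to zero so slowly that $\lambda b\to0$. ■

Part (b) says that $A\oplus B$ contains the *extended sum* of Revalski and Théra [18]. That the variational sum does so is due to García [10].

## 4. *The Limit of the Splitting Operator*

We can now identify the sum that the splitting operator represents.

**Proposition 2.**

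(a) Let $(x,y)\in A\oplus B$, and let $(x_\lambda,y_\lambda)$ be the point of $T_\lambda$ with $x_\lambda+y_\lambda=x+y$, written as in (1). Then $u\to x$, $v\to x$ and $\lambda b\to P_Ky$. In particular,
$$(x+P_Ky,\;P_Qy)\in\liminf T_\lambda .$$

(b) For $x\in D$, one has $(x,y)\in\liminf T_\lambda$ if and only if $(x,y)\in A\oplus B$ and $y\in Q$.

*Proof.* (a) Put $e=v-x$ and $n=\lambda b$, so that $y_\lambda=y-e-n$. Let $(v',a')$, $(u',b')$ be a witness for $(x,y)$ at the same $\lambda$. We write $\eta$ for any quantity of size $o(1)(1+\|e\|^2+\|n\|^2)$. Since $u-v=\lambda y_\lambda$, monotonicity gives
$$\begin{aligned}0&\le\langle a-a',v-v'\rangle+\langle b-b',u-u'\rangle\\&=\langle y_\lambda-a'-b',v-v'\rangle+\langle n-\lambda b',\,y_\lambda-\lambda^{-1}(u'-v')\rangle\\&=\langle n,y\rangle-\|e+n\|^2+\eta .\end{aligned}$$
The monotonicity of $B$ alone gives $0\le\langle n-\lambda b',u-u'\rangle=\langle n,e\rangle+\eta$. Adding twice this inequality to the previous one, we obtain
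$$\|e\|^2+\|n\|^2\le\langle n,y\rangle+\eta.\tag{6}$$
Hence $e$ and $n$ are bounded, and $\eta\to0$.

Let $k=P_Ky$, and take any sequence $\lambda\to0$ along which $e\rightharpoonup\bar e$ and $n\rightharpoonup\bar n$. By Lemma 2,
$$\bar n\in K,\qquad x+\bar e\in D,\qquad y-\bar e-\bar n\in Q .$$
The first relation gives $\langle\bar n,y\rangle\le\langle\bar n,k\rangle$. The second gives $\bar e\perp k$. The third then gives $\|k\|^2=\langle y,k\rangle\le\langle\bar n,k\rangle$. By (6),
$$\limsup\big(\|e\|^2+\|n-k\|^2\big)\le\langle\bar n,y\rangle-2\langle\bar n,k\rangle+\|k\|^2\le0 .$$
Every sequence $\lambda\to0$ has a subsequence of this kind, so (a) follows.

(b) Sufficiency is the case $P_Ky=0$ of (a). Conversely, let $T_\lambda\ni(x_\lambda,y_\lambda)\to(x,y)$ with $x\in D$. Then $y\in Q$ by Lemma 2. By (2) and (B1), $u=J_{\lambda,B}(x_\lambda+\lambda y_\lambda)\to x$, and so $\lambda b\to0$. Also $a+b=\lambda^{-1}(u-v)=y_\lambda\to y$. Proposition 1(d) now applies. ■

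**Corollary 2.** Suppose $C=A\oplus B$ is maximal. Then
$$T_\lambda\to T=\{(x+P_Ky,\,P_Qy)\mid(x,y)\in C\},$$
and $T=C$ if and only if $K=\{0\}$. In all cases,
$$J_{\lambda,B}\,(I+\lambda^{-1}S_{\lambda,A,B})^{-1}z\to J_{1,C}\,z\qquad\forall\,z\in\mathcal H .$$

*Proof.* $T$ lies in the monotone operator $\liminf T_\lambda$, and $\operatorname{im}(I+T)=\operatorname{im}(I+C)=\mathcal H$. So $T$ is maximal and equals the lower limit. If $K=\{0\}$, clearly $T=C$. Otherwise $\operatorname{im}C\not\subseteq Q$ by Corollary 1(a), so $T\neq C$. The last claim follows from Proposition 2(a) and (2). ■

Eckstein suspected that, for $r\ne1$, evaluating $(I+rS_{\lambda,A,B})^{-1}$ is no easier than evaluating a resolvent of $A+B$. When $A+B$ is maximal, Corollary 2 shows that the former, with $r=1/\lambda$, yields the latter in the limit.

## 5. *Convergence of the Lions-Mercier Schemes*

Fix $\rho\in(0,2]$, and consider the nonexpansive map
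$$F_\lambda=I-\rho(I-G_\lambda),$$
regarded as a time step of length $\tau=\rho\lambda$. The choice $\rho=1$ is the Douglas-Rachford scheme. The choice $\rho=2$ is the Peaceman-Rachford scheme $(2J_{\lambda,A}-I)(2J_{\lambda,B}-I)$.

**Proposition 3.** Suppose $C=A\oplus B$ is maximal, and let $w_\lambda\to x\in\overline{\operatorname{dom}}\,C$. Then both
$$F_\lambda^{\lfloor t/\tau\rfloor}w_\lambda\qquad\text{and}\qquad J_{\lambda,B}F_\lambda^{\lfloor t/\tau\rfloor}w_\lambda$$
converge to $e^{-tC}x$, locally uniformly in $t\ge0$.

*Proof.* By (2), $\tau^{-1}(I-F_\lambda)=\{(x'+\lambda y',y')\mid(x',y')\in T_\lambda\}$. This converges to the operator $T$ of Corollary 2. By Lemma 2(b), $(p,C^\circ p)\in T$ for all $p\in\operatorname{dom}C$. So by (B2), $e^{-tT}$ and $e^{-tC}$ agree on $\overline{\operatorname{dom}}\,C$. Lemma 1 gives the first limit. The second follows because the nonexpansive maps $J_{\lambda,B}$ converge to $I$ uniformly on compact subsets of $D$. ■

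If $A+B$, or merely its closure, is maximal, then it equals $A\oplus B$ by Corollary 1. Thus Proposition 3 contains the convergence theorem of [16]. We next prove a converse. The argument follows the pattern of the converse approximation theorems of [4] and [17]; the additional difficulty is that the resolvents of $T_\lambda$ can have cluster points outside $D$.

**Proposition 4.** For each fixed $\rho\in(0,2]$, the following are equivalent:

(a) For every $x\in D$, the functions $t\mapsto F_\lambda^{\lfloor t/\tau\rfloor}x$ converge locally uniformly on $[0,\infty)$, as $\lambda\to0$, to a function with values in $D$.

(b) $A\oplus B$ is maximal monotone and its domain is dense in $D$.

*Proof.* Proposition 3 shows that (b) implies (a). Assume (a), and call the limit $\Phi(t)x$.

Each $\Phi(t)$ is a nonexpansive self-map of $D$. Taking $\tau=s/m$ with $m\to\infty$ shows that $\Phi(t+s)=\Phi(t)\Phi(s)$. Each approximating function equals $x$ on $[0,\tau)$, so uniform convergence gives $\Phi(t)x\to x$ as $t\to0$. By (B2), $\Phi(t)=e^{-tC}$ for a maximal monotone $C$ with $\overline{\operatorname{dom}}\,C=D$. Since $A\oplus B$ is monotone, it suffices to show that $C\subseteq A\oplus B$.

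Let $(x,y)\in C$. By Lemma 2(b), $(x,P_Qy)\in C$, so by Corollary 1(a) we may assume $y\in Q$. Put $z=x+y$. Let $(x_\lambda,y_\lambda)\in T_\lambda$ satisfy $x_\lambda+y_\lambda=z$, and write it as in (1). Set
$$w=x_\lambda+\lambda y_\lambda=z-(1-\lambda)y_\lambda .$$
By (2), $F_\lambda w=w-\tau y_\lambda$. For $p\in\operatorname{dom}C$ and $p_j=F_\lambda^jp$, nonexpansiveness gives
$$\|p_j-w+\tau y_\lambda\|^2\le\|p_{j-1}-w\|^2 .$$
Expand the square, discard $\tau^2\|y_\lambda\|^2$, and sum up to $m=\lfloor t/\tau\rfloor$:
$$\tfrac12\|p_m-w\|^2-\tfrac12\|p-w\|^2\le\frac{\tau}{1-\lambda}\sum_{j=1}^m\langle z-w,\,w-p_j\rangle.\tag{7}$$
For fixed $t>0$, the points $p_j$ stay bounded as $\lambda\to0$. The left side of (7) is affine in $w$, while the right side has quadratic part $-(t+o(1))\|w\|^2$. Hence $w$ is bounded. So are $y_\lambda$, $u=J_{\lambda,B}w$, $v$, and $\lambda b=w-u$.

Take any sequence $\lambda\to0$ along which
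$$v\rightharpoonup\bar v,\qquad\lambda b\rightharpoonup\bar n,\qquad\|w-\bar w\|^2\to\delta,\qquad\text{where }\bar w=\bar v+\bar n .$$
Then $w\rightharpoonup\bar w$, and Lemma 2(c) gives $\bar v\in D$ and $\bar n\in K$. Passing to the limit in (7),
$$\tfrac12\|\Phi(t)p-\bar w\|^2-\tfrac12\|p-\bar w\|^2\le\int_0^t\big(\langle z-\bar w,\bar w-\Phi(s)p\rangle-\delta\big)\,ds .$$
Dividing by $t$ and letting $t\to0$ yields $\langle C^\circ p-z+\bar w,\,p-\bar w\rangle\ge\delta$. By Lemma 2, $\bar n$ is orthogonal to $C^\circ p$, to $p-\bar v$, and to $x-\bar v$. The inequality therefore becomes
$$\langle C^\circ p-(z-\bar v),\,p-\bar v\rangle\ge\delta+\|\bar n\|^2-\langle y,\bar n\rangle\ge\delta+\|\bar n\|^2\qquad\forall\,p\in\operatorname{dom}C .$$
By (B1), $z-\bar v\in C\bar v$, so $\bar v=J_{1,C}z=x$. Taking $p=x$ now gives $\delta=0$ and $\bar n=0$.

It follows that $w\to x$ as $\lambda\to0$, and hence $(x_\lambda,y_\lambda)\to(x,y)$. By Proposition 2(b), $(x,y)\in A\oplus B$. ■

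**Corollary 3.** Property (a) of Proposition 4 does not depend on $\rho$ or on the order of $A$ and $B$. It is also unaffected by preconditioning: one may replace $A,B$ by $L^{-1}A,L^{-1}B$ and the inner product by $\langle L\,\cdot,\cdot\rangle$, for any bounded, self-adjoint, positive $L$ with bounded inverse.

*Proof.* Condition (b) involves neither $\rho$ nor the order. By (5), the lossless sum of the preconditioned operators is $L^{-1}(A\oplus B)$. It is maximal in the new inner product if and only if $A\oplus B$ is maximal in the old one. ■

## 6. *Convex Functions and the Alternating Direction Method*

**Proposition 5.** Let $f,g$ be closed proper convex functions with $\operatorname{dom}f\cap\operatorname{dom}g\ne\varnothing$, and let $A=\partial f$, $B=\partial g$. Then $A\oplus B=\partial(f+g)$. Hence, for every $\rho\in(0,2]$ and every $x$ in the closure of $\operatorname{dom}f\cap\operatorname{dom}g$,
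$$F_\lambda^{\lfloor t/\tau\rfloor}x\to e^{-t\,\partial(f+g)}x$$
locally uniformly in $t\geq0$. Moreover, $T_\lambda\to\partial(f+g)$ if and only if the cone generated by $\operatorname{dom}g-\operatorname{dom}f$ is dense in $\mathcal H$.

*Proof.* The formula of Hiriart-Urruty and Phelps [12] states that, for $x\in\operatorname{dom}f\cap\operatorname{dom}g$,
$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\overline{\partial_\varepsilon f(x)+\partial_\varepsilon g(x)} ,$$
where $\partial_\varepsilon$ is the $\varepsilon$-subdifferential. Since $\partial_\varepsilon f\subseteq(\partial f)^{[\varepsilon]}$, Corollary 1(b) gives $\partial(f+g)\subseteq A\oplus B$. Equality holds by maximality. A closed proper convex function and its subdifferential have domains with the same closure, so the remaining claims follow from Proposition 3 and Corollary 2. ■

Now consider minimizing $f(x)+g(Mx)$, where $M$ is an $m\times n$ matrix and $f,g$ are closed proper convex functions on $\mathbb R^n,\mathbb R^m$. The dual problem is to minimize $d(p)=f^*(-M^{\mathsf T}p)+g^*(p)$. The alternating direction method is
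$$\begin{aligned}x^{k+1}&\in\arg\min_x\{f(x)+\langle p^k,Mx\rangle+\tfrac\lambda2\|Mx-z^k\|^2\},\\z^{k+1}&=\arg\min_z\{g(z)-\langle p^k,z\rangle+\tfrac\lambda2\|Mx^{k+1}-z\|^2\},\\p^{k+1}&=p^k+\lambda(Mx^{k+1}-z^{k+1}).\end{aligned}$$
The analysis in [5] assumes that $\partial d=A+B$, where $A=\partial[f^*\circ(-M^{\mathsf T})]$ and $B=\partial g^*$. For small $\lambda$ and bounded time, this assumption can be dropped.

**Corollary 4.** Suppose $d$ is finite somewhere and the minima over $x$ are attained. Fix $p^0\in\overline{\operatorname{dom}}\,d$ and any $z^0$. Then $p^{\lfloor t/\lambda\rfloor}\to e^{-t\,\partial d}p^0$ as $\lambda\to0$, locally uniformly in $t\geq0$.

*Proof.* Let $q^k=p^k+\lambda(Mx^{k+1}-z^k)$. The optimality conditions give $(q^k,-Mx^{k+1})\in A$ and $(p^{k+1},z^{k+1})\in B$. This uses only the inclusion $-M\,\partial f^*(-M^{\mathsf T}q)\subseteq Aq$, which always holds. Thus $w^k=p^k+\lambda z^k$ satisfies
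$$w^{k+1}=J_{\lambda,A}(p^k-\lambda z^k)+\lambda z^k .$$
Consequently $w^1\to p^0$ by (B1). For $k\ge1$, we have $p^k=J_{\lambda,B}w^k$ and $w^{k+1}=G_\lambda w^k$. Apply Propositions 3 and 5. ■

Continuous-time limits of the method have been derived before, for large penalties and smooth data [9]. Corollary 4 concerns the opposite regime and needs no smoothness. It applies even when the dual is solvable but $A+B$ has no zero, in which case $\{w^k\}$ is unbounded for every fixed $\lambda$.

## 7. *A Unitary Product Formula*

In this section, $\mathcal H$ is a complex Hilbert space with inner product $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is its real part. If $H$ is self-adjoint, then $iH$ is maximal monotone.

Let $H_1\ge0$ and $H_2$ be self-adjoint, and suppose $\mathcal V=\operatorname{dom}H_1^{1/2}\cap\operatorname{dom}|H_2|^{1/2}$ is dense. Suppose also that the negative part $H_2^-$ satisfies
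$$\|(H_2^-)^{1/2}w\|^2\le\theta\|H_1^{1/2}w\|^2+\gamma\|w\|^2\qquad\forall\,w\in\operatorname{dom}H_1^{1/2},\tag{8}$$
for some $\theta\in[0,1)$ and $\gamma\ge0$. This is automatic if $H_2\ge0$. The sum of the quadratic forms of $H_1$ and $H_2$ is then closed and bounded below on $\mathcal V$. It defines a self-adjoint operator $H$, the *form sum*.

**Proposition 6.** Under these assumptions, $iH_1\oplus iH_2=iH$. Consequently, with $U_j(\tau)=(I-\tfrac{i\tau}2H_j)(I+\tfrac{i\tau}2H_j)^{-1}$,
$$\big[U_1(t/m)\,U_2(t/m)\big]^mx\to e^{-itH}x\qquad(m\to\infty)$$
for every $x\in\mathcal H$, locally uniformly in $t\ge0$.

*Proof.* For $\mu>0$, let $W_\mu=H_2(I+\mu|H_2|)^{-1}$, a bounded self-adjoint operator. Put $c=2\gamma+1$. Let $q_\mu$ be the form of $H_1+W_\mu+cI$, and $q$ the form of $H+cI$. Choose $\delta\in(0,1]$ with $(1+\delta)\theta\le1-\delta$. Since $W_\mu\ge\delta|W_\mu|-(1+\delta)H_2^-$, inequality (8) gives
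$$q_\mu(w,w)\ge\delta\big(\|H_1^{1/2}w\|^2+\||W_\mu|^{1/2}w\|^2+\|w\|^2\big).\tag{9}$$
The corresponding inequality holds for $q$.

Fix $x\in\operatorname{dom}H$, and put $\zeta=Hx+cx$ and $v_\mu=(H_1+W_\mu+cI)^{-1}\zeta$. Since $q_\mu(v_\mu,v_\mu)=(\zeta,v_\mu)$, the three norms in (9) are bounded at $w=v_\mu$.

Let $v_\mu\rightharpoonup\bar v$ along a sequence $\mu\to0$. For $w\in\operatorname{dom}|H_2|^{1/2}$, we have $|W_\mu|^{1/2}w\to|H_2|^{1/2}w$. Testing against such $w$, and using that $H_1^{1/2}$ is closed, we find that $\bar v\in\mathcal V$ and
$$|W_\mu|^{1/2}v_\mu\rightharpoonup|H_2|^{1/2}\bar v,\qquad H_1^{1/2}v_\mu\rightharpoonup H_1^{1/2}\bar v .$$
Now $W_\mu=|W_\mu|^{1/2}\operatorname{sgn}(H_2)|W_\mu|^{1/2}$, so we may pass to the limit in $q_\mu(v_\mu,w)=(\zeta,w)$ for $w\in\mathcal V$. This gives $q(\bar v,w)=(\zeta,w)=q(x,w)$, so $\bar v=x$. Hence $v_\mu\rightharpoonup x$, and
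$$q_\mu(v_\mu-x,v_\mu-x)=(\zeta,v_\mu)-2\operatorname{Re}(\zeta,x)+q_\mu(x,x)\to0 .$$
By (9), $v_\mu\to x$ and $|W_\mu|^{1/2}(v_\mu-x)\to0$. Since $\mu|W_\mu|\le I$,
$$\sqrt\mu\,\|W_\mu v_\mu\|\le\||W_\mu|^{1/2}(v_\mu-x)\|+\sqrt\mu\,\|W_\mu x\|\to0 .$$
Here the last term tends to zero by dominated convergence in the spectral integral, because $\mu s^2/(1+\mu|s|)^2\le|s|$.

Put $u_\mu=(I+\mu|H_2|)^{-1}v_\mu$. Then
$$H_2u_\mu=W_\mu v_\mu,\qquad\|u_\mu-v_\mu\|=\mu\|W_\mu v_\mu\|,\qquad H_1v_\mu+H_2u_\mu=\zeta-cv_\mu\to Hx .$$
With $\mu=\lambda^2$, the pairs $(v_\mu,iH_1v_\mu)$ and $(u_\mu,iH_2u_\mu)$ therefore form a witness for $(x,iHx)$. Since $iH$ is maximal, $iH_1\oplus iH_2=iH$. The product formula is Proposition 3 with $\rho=2$ and $\tau=t/m$. ■

For example, one may take $H_1=-\Delta$ and let $H_2$ be a real potential whose positive part is locally integrable and whose negative part satisfies (8). Lapidus [15] obtained a product formula in this setting with the non-unitary factors $(I+i\tau H_j)^{-1}$. For nonnegative operators, Ichinose [13] uses factors modified by a spectral cutoff, and [7] obtains convergence for the exponentials in mean square over $t$. The locally uniform result of [8] requires one factor to have nonnegative real part, so it does not cover two Cayley transforms.

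## 8. *Relationship to the Product of Resolvents*

It remains to show that the loss matters. We first record that the plain product of resolvents tolerates any bounded loss.

**Lemma 3.** Suppose $C=A+_vB$ is maximal and, for each $z$, the loss $\ell_{\lambda0}(z)$ stays bounded as $\lambda\to0$. Then $(J_{\lambda,A}J_{\lambda,B})^{\lfloor t/\lambda\rfloor}x\to e^{-tC}x$, locally uniformly in $t\ge0$, for all $x\in\overline{\operatorname{dom}}\,C$.

*Proof.* Let $(x,y)\in C$, and use (3) with $z=x+y$ and $(\alpha,\beta)=(\lambda,0)$. Then $u\to x$ and $a+b\to y$. Boundedness of $\lambda\|a\|^2$ gives $\lambda a\to0$, and hence $\lambda b\to0$. The point $w=u+\lambda b$ satisfies $J_{\lambda,A}J_{\lambda,B}w=w-\lambda(a+b)$. Thus $\lambda^{-1}(I-J_{\lambda,A}J_{\lambda,B})\to C$, and Lemma 1 applies. ■

In particular, whenever the Lions-Mercier schemes converge in the sense of Proposition 4, the product of resolvents converges to the same limit. The converse is false.

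**Proposition 7.** On real $L^2(\mathbb R)$, let $A=d/ds$ with domain $H^1(\mathbb R)$, and let $B=\sigma A\sigma$, where $\sigma$ is multiplication by $\operatorname{sgn}s$. Then $A+_vB$ is maximal and densely defined, and the product of resolvents converges to its semigroup from every starting point. However, $A\oplus B=A+B$ is not maximal. Hence, for every $\rho\in(0,2]$, there is a starting point $x$ for which $F_\lambda^{\lfloor t/\tau\rfloor}x$ does not converge locally uniformly.

*Proof.* Let $E=d/ds$ on $\{\phi\in H^1(\mathbb R\setminus\{0\})\mid\phi(0+)=0\}$, so that $\langle E\phi,\phi\rangle=\frac12\phi(0-)^2$. The resolvent $J_{\mu,A}$ is the integral operator with kernel $\mu^{-1}e^{-(s-r)/\mu}$ on $\{r<s\}$. The kernel of $J_{\mu,B}$ is the same, except that its sign is reversed where $r<0<s$. Their average vanishes on that region, and is the kernel of $J_{\mu,E}$. Thus $E$ is maximal monotone, and
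$$A_\mu+B_\mu=2E_\mu\to2E .$$

We next pass to unequal parameters. Both $A$ and $B$ are skew-adjoint, so (4) reads
$$\ell_{\alpha\beta}(z)=\langle z-x_{\alpha\beta},x_{\alpha\beta}\rangle.\tag{10}$$
Hence $x_{\alpha\beta}$ and the loss are bounded for each $z$. Let $\mu=(\alpha+\beta)/2$. Write $x,a,b,u,v$ for the solution of (3) at $(\alpha,\beta)$, put $y=a+b$, and use primes for the solution at $(\mu,\mu)$. Then
$$y-y'=x'-x,\qquad u-v=\alpha y-2\mu b,\qquad u'-v'=\mu y'-2\mu b' .$$
Adding the monotonicity inequalities for $A$ and $B$ gives
$$\|x-x'\|^2+2\mu\|b-b'\|^2\le\langle x-x',\alpha a-\mu a'\rangle+\langle b-b',\alpha y-\mu y'\rangle .$$
Here $\|\alpha a-\mu a'\|=O(\sqrt\mu)$ and $\|\alpha y-\mu y'\|=O(\mu)$, so $\|x-x'\|^2=O(\mu)$. Therefore $A+_vB=2E$, and Lemma 3 applies.

By (10), the loss at $(\phi,2E\phi)$ tends to $\langle2E\phi,\phi\rangle=\phi(0-)^2$. So $A\oplus B$ is the restriction of $2E$ to the functions with $\phi(0-)=0$. This is $A+B$, and it is strictly contained in $2E$. Since $D=\mathcal H$, Proposition 4 completes the proof. ■

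In this example the variational sum moves a function to the right and destroys whatever crosses the origin. The Peaceman-Rachford map preserves norms, so it cannot reproduce this evolution. Proposition 4 shows that the Douglas-Rachford averaging does not help.

## 9. *Conclusion*

We have shown that, for small $\lambda$, the splitting operator represents the lossless part of the variational sum, up to a correction along the cone $K$. Maximality of this lossless sum, together with density of its domain in $D$, is exactly the condition for the Lions-Mercier schemes to converge on $D$ in the sense of Proposition 4. The lossless sum is maximal for any two closed convex functions whose domains meet, and for the form sums of Section 7, although $A+B$ need not be maximal in either case.

Our results give no rate of convergence, and they do not describe the iterates when the loss is positive. It would be interesting to know when, in that case, the points $J_{\lambda,B}F_\lambda^{\lfloor t/\tau\rfloor}x$ still converge weakly to the evolution generated by the variational sum.

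## References

[1] ATTOUCH, H., BAILLON, J.-B., THÉRA, M. (1994), "Variational Sum of Monotone Operators". *Journal of Convex Analysis* **1**:1-29.

[2] BRÉZIS, H. (1973), *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert* (Amsterdam: North-Holland).

[3] BRÉZIS, H., PAZY, A. (1972), "Convergence and Approximation of Semigroups of Nonlinear Operators in Banach Spaces". *Journal of Functional Analysis* **9**:63-74.

[4] CHERNOFF, P. R. (1974), *Product Formulas, Nonlinear Semigroups, and Addition of Unbounded Operators*. Memoirs of the American Mathematical Society **140**.

[5] ECKSTEIN, J. (1988), *The Lions-Mercier Splitting Algorithm and the Alternating Direction Method are Instances of the Proximal Point Algorithm*. Report, Laboratory for Information and Decision Systems, MIT.

[6] ECKSTEIN, J., BERTSEKAS, D. P. (1992), "On the Douglas-Rachford Splitting Method and the Proximal Point Algorithm for Maximal Monotone Operators". *Mathematical Programming* **55**:293-318.

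[7] EXNER, P., NEIDHARDT, H. (2009), "Trotter-Kato Product Formula for Unitary Groups". arXiv:0907.1199.

[8] EXNER, P., NEIDHARDT, H., ZAGREBNOV, V. A. (2011), "Remarks on the Trotter-Kato Product Formula for Unitary Groups". *Integral Equations and Operator Theory* **69**:451-478.

[9] FRANÇA, G., ROBINSON, D. P., VIDAL, R. (2018), "ADMM and Accelerated ADMM as Continuous Dynamical Systems". *Proceedings of the 35th International Conference on Machine Learning*.

[10] GARCÍA, Y. (2009), "New Properties of the Variational Sum of Monotone Operators". *Journal of Convex Analysis* **16**:767-778.

[11] HANSEN, E., HENNINGSSON, E. (2013), "A Convergence Analysis of the Peaceman-Rachford Scheme for Semilinear Evolution Equations". *SIAM Journal on Numerical Analysis* **51**:1900-1910.

[12] HIRIART-URRUTY, J.-B., PHELPS, R. R. (1993), "Subdifferential Calculus Using ε-Subdifferentials". *Journal of Functional Analysis* **118**:154-166.

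[13] ICHINOSE, T. (1980), "A Product Formula and Its Application to the Schrödinger Equation". *Publications of the Research Institute for Mathematical Sciences* **16**:585-600.

[14] KATO, T., MASUDA, K. (1978), "Trotter's Product Formula for Nonlinear Semigroups Generated by the Subdifferentials of Convex Functionals". *Journal of the Mathematical Society of Japan* **30**:169-178.

[15] LAPIDUS, M. L. (1985), "Product Formula for Imaginary Resolvents with Application to a Modified Feynman Integral". *Journal of Functional Analysis* **63**:261-275.

[16] LIONS, P. L., MERCIER, B. (1979), "Splitting Algorithms for the Sum of Two Nonlinear Operators". *SIAM Journal on Numerical Analysis* **16**:964-979.

[17] REICH, S. (1980), "Product Formulas, Nonlinear Semigroups, and Accretive Operators". *Journal of Functional Analysis* **36**:147-168.

[18] REVALSKI, J. P., THÉRA, M. (2002), "Enlargements and Sums of Monotone Operators". *Nonlinear Analysis* **48**:505-519.

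[19] THIBAULT, L. (1997), "Sequential Convex Subdifferential Calculus and Sequential Lagrange Multipliers". *SIAM Journal on Control and Optimization* **35**:1434-1444.
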